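# Buffer Turnover in Convex Federated Learning: A Tight 6/5 Power Law When Clients Train from the Broadcast Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless clients with little storage must discard old samples as new ones arrive, so the objective of federated learning (FL) never stops moving. We determine how small the time-averaged squared gradient norm at the broadcast model can be kept when the losses are convex, smooth and Lipschitz, the minimizers are bounded, and a fraction $1/W$ of each buffer is replaced per round. The server may be arbitrary, while clients train from the broadcast model along their own gradients and keep no private state. This class contains online-score-aided FL (OSAFL). Let $v$ be the participation probability and $q$ the quantization variance factor, and let $\varrho\propto(1+q)/(vW)$ be small. We first show that every such protocol has a floor of $\Omega(\varrho^{6/5})$ on some high-dimensional stream with a worst-case quantizer. We then show that server momentum with full-buffer gradients attains this floor, up to a polylogarithmic factor in the number of clients. OSAFL with bounded step sizes stays at $\Omega(\varrho)$ over ideal links, whatever its scores. Finally, over ideal links, the optimal $p$-th mean of the gradient norm in this class is $\Theta(\varrho^{(p+1)/(2p+1)})$ for all $2\le p\le\infty$.

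## I. Introduction

In FL [2], a central server (CS) trains a model $w\in\mathbb R^N$ on data held by $U$ clients. Pervej, Choi and Molisch [1] study wireless clients whose samples keep arriving and whose storage is limited. In round $t$, client $u$ holds a buffer $\mathcal D_u^t$ of $D_u$ samples, and the objectives are

$$f_u^t(w)=\frac1{D_u}\sum_{z\in\mathcal D_u^t}\ell(w;z),\qquad f^t(w)=\sum_{u=1}^U\alpha_uf_u^t(w),\qquad \alpha_u=\frac{D_u}{\sum_{u'}D_{u'}}.\tag{1}$$

Their algorithm, OSAFL, responds to this drift at the CS, through client scores and a step-size controller. They measure its performance by the average squared gradient norm at the broadcast models $w^t$. Their bound contains a term proportional to the average change of the loss between rounds. If a fraction $1/W$ of the data is replaced per round, this term can be of order $1/W$, however long training runs.

We ask how much of this floor a better CS could remove. The obstacle is that $w^t$ has two roles: it is the point where the clients look, and it is the model being evaluated. A CS that moves slowly falls behind the data. A CS that moves quickly discovers sharp curvature only after broadcasting a bad model.

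### A. State-of-the-Art FL with Streaming Data

Marfoq et al. [3] analyze FL with local caches, and Zhao and Liang [4] optimize sample admission and retention. Dorn et al. [5] give nearly matching bounds for client-specific windows under drift. These works concern population risk. We study the optimization error on the buffered objective (1), as in [1].

### B. State-of-the-Art Stationarity under Drift

With unrestricted gradient calls per round, Hazan et al. [6] obtain a squared gradient norm of order $1/W^2$ for a window of $W$ losses. With one call per round, online gradient descent is optimal for non-convex losses under a function-variation budget [7]. Its bound is linear in the drift.

For convex losses, Madden et al. [8] control the gradient error by regularization, a device that we also use. Kamijima et al. [9] obtain a function gap of $O(\delta^{2/3})$ for drift $\delta$ on a compact domain. Converted by smoothness, a gap of this order gives a squared-gradient bound weaker than the linear one. For a fixed objective, accelerated gradient-norm guarantees are known [10], [11], [12].

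Tsai et al. [13] and Vernimmen and Glineur [14] use Huber functions to make a non-adaptive method either stall on a plateau or overshoot a threshold. This is the closest precedent for our lower bound. We need that alternative to recur indefinitely, against adaptive and randomized servers, using only the turnover of a buffer.

### C. Research Gaps and Our Contributions

To our knowledge, it was not known whether convexity lets the floor at the queried models fall faster than linearly in the drift, or where such an improvement must stop. We answer both questions for the *anchored* protocols of Section II, with convex, smooth, Lipschitz losses and bounded minimizers.

- We construct high-dimensional first-in-first-out (FIFO) streams and a quantizer that force a mean squared gradient norm of order at least $((1+q)/(vW))^{6/5}$ when this ratio is small. The CS and the number of local steps are unrestricted.
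- We match the bound, up to a polylogarithmic factor in $U$, using full-buffer gradients and constant server momentum. The main tool is a potential that subtracts a Moreau envelope from the usual energy.
- Over ideal links, we find the optimal exponent for every moment $p\ge2$. We also show that scores alone cannot beat the linear floor when the step sizes are bounded.

Section II gives the model and Section III the algorithm. Section IV states the theorems, Section V discusses them, and Section VI concludes. All proofs are in the supplementary materials.

## II. FL with Finite Buffers and Broadcast Models: Preliminaries

### A. Buffer Turnover and the Stationarity Floor

Between consecutive rounds, client $u$ replaces at most $D_u/W$ samples, where $W$ is a positive integer. Arrivals and evictions are arbitrary, but do not depend on the run of the protocol. We define

$$\mathcal E_p=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla f^t(w^t)\|^p\Big)^{1/p},\qquad \mathcal E_\infty=\limsup_{t\to\infty}\ \operatorname{ess\,sup}\|\nabla f^t(w^t)\|.$$

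Thus $\mathcal E_2^2$ is the long-run criterion of [1], applied to (1) rather than to a score-weighted surrogate.

### B. Anchored Protocols

A protocol is **anchored** if every round has the following form.

1. The CS broadcasts $w^t$ and any side information. Both may be arbitrary measurable functions of a random seed and all earlier messages.
2. Each participating client accesses its buffer by evaluating per-sample losses and gradients at finitely many adaptively chosen points. Each point lies in $w^t$ plus the span of the gradients that this client has obtained in this round.
3. The client forms any vector $d$ and sends $Q(d)$, where $Q$ is the uplink quantizer. It may attach data-independent information, such as a step count. Between rounds it retains only its buffer and the messages that it received and sent.

Local SGD with any step sizes and any number of steps is anchored. So are FedProx, FedNova and OSAFL, combined with any server optimizer. Span restrictions of this type, and the idea of splitting a hard function between two machines, appear in [15].

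## III. Proposed Momentum-Aided FL Algorithm

Let $\beta$ be the smoothness constant. The algorithm has a gain $a\ge1$ and a weight decay $\mu>0$ with $a^3\mu\le1$, and two integer parameters $n$ and $\tau$. Put $\eta=1/36$ and $\gamma=\eta^2/a$.

> **Algorithm 1.** Set $x_0=m_0=0$ and $h_u=0$ for every client. For phases $i=0,1,\dots$:
>
> 1. In every round of the phase, the CS broadcasts $i$ and $w^t=y_i:=x_i-(a/\beta)m_i$.
> 2. In the first $n$ rounds of the phase in which it participates, client $u$ sends $Q(\nabla f_u^t(y_i)-h_u)$.
> 3. The phase ends at the first multiple of $\tau$ rounds by which every client has sent $n$ messages. Client $u$ and the CS then add the mean of that client's $n$ messages to $h_u$.
> 4. The CS computes $e_i=\sum_u\alpha_uh_u+\mu\beta y_i-m_i$ and sets
> $$x_{i+1}=y_i-(\eta/\beta)e_i,\qquad m_{i+1}=m_i+\gamma e_i.$$

Each $h_u$ is a function of the messages, so the protocol is anchored. The server update is a form of quasi-hyperbolic momentum [16], and quantizing gradient differences is due to [17]. Our contribution here is the tuning and its analysis.

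## IV. Theoretical Analysis of the Turnover Floor

### A. Assumptions

**Assumption 1 (Losses).** Every $\ell(\cdot;z)$ is convex, $\beta$-smooth and $G$-Lipschitz. Every $f^t$ has a minimizer of norm at most $R$.

**Assumption 2 (Participation).** Client $u$ participates in round $t$ with probability $v_u^t\ge v>0$, independently across clients and rounds.

**Assumption 3 (Quantizer).** Each use of $Q$ has fresh randomness, and $\mathbb EQ(d)=d$ and $\mathbb E\|Q(d)-d\|^2\le q\|d\|^2$.

Links are *ideal* if $v=1$ and $q=0$. Throughout, $C$ denotes an absolute constant that may change from line to line, and

$$\varrho=\frac{(1+q)\,G}{v\,\beta R\,W},\qquad \bar\varrho=\frac{(1+q+\ln U)\,G}{v\,\beta R\,W}.$$

Exponents at $p=\infty$ are understood as limits.

### B. Lower Bound for Every Server

**Theorem 1.** Let $U\ge2$, $G\ge\beta R$, $\varrho\le10^{-8}$, $N\ge2^{20}W(G/\beta R)^2$ and $p\in[2,\infty]$. For every anchored protocol, there are FIFO buffers and a quantizer satisfying Assumptions 1–3 such that

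$$\mathcal E_p\ge10^{-6}\,\beta R\,\varrho^{\frac{p+1}{2p+1}}.$$

In particular, $\mathcal E_2^2=\Omega(\beta^2R^2\varrho^{6/5})$.

The exponent has a simple heuristic explanation. Take ideal links and $\beta=R=1$. In $k$ rounds, one client's arrivals tilt the loss by about $k\varrho$ in a new direction. Another client holds a wall at an unknown distance of order one in that direction. Ignoring the tilt costs $(k\varrho)^2$ per round. Reaching the wall in time requires steps of length $1/k$, and the overshoot costs $1/k^2$ once every $k$ rounds. Balancing $(k\varrho)^2$ against $1/k^3$ gives $\varrho^{6/5}$.

### C. Convergence Analysis of Algorithm 1

**Theorem 2.** Suppose that Assumptions 1–3 hold and $\bar\varrho\le1$. Choose

$$a=\bar\varrho^{-1/5},\quad\mu=\bar\varrho^{3/5},\quad n=1+\lceil64q\rceil,\quad\tau=\lceil8(n+\ln 2U)/v\rceil.$$

Then, in every dimension and for all $T\ge\tau$,

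$$\frac1T\sum_{t<T}\mathbb E\|\nabla f^t(w^t)\|^2\le C\beta^2R^2\bar\varrho^{6/5}+C(\beta^2R^2+G^2)\frac\tau T.$$

The algorithm needs the lower bound $v$, but not the individual probabilities $v_u^t$. Its floor has no separate heterogeneity term.

**Remark 1 (Minimax floor).** In the range of Theorem 1, with $U$ fixed, the optimal worst-case floor among anchored protocols is

$$\mathcal E_2^2=\Theta\bigg((\beta R)^{4/5}\Big(\frac{(1+q)G}{vW}\Big)^{6/5}\bigg)\qquad\text{as }\varrho\to0.$$

**Theorem 3.** Suppose that Assumption 1 holds, the links are ideal, $\varrho\le1$ and $p\in[2,\infty]$. With $n=\tau=1$, $a=\varrho^{-1/(2p+1)}$ and $\mu=\varrho^{(p+1)/(2p+1)}$, Algorithm 1 satisfies

$$\mathcal E_p\le C\beta R\,\varrho^{\frac{p+1}{2p+1}}.$$

Hence Theorem 1 is tight for every $p\ge2$ over ideal links. The possible gain shrinks as rare bad rounds receive more weight. For the worst round, the optimal squared floor is linear in $\varrho$.

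### D. Limits of Online Scores and Step-Size Control

Over ideal links, the OSAFL update is

$$w^{t+1}=w^t-\eta_{\rm gl}\eta_{\rm ef}^t\sum_u\alpha_u\delta_u^td_u^t,$$

where $\delta_u^t\ge0$ is a score and $d_u^t$ is $\eta_{\rm lo}$ times the average gradient along the client's local steps of size $\eta_{\rm lo}$.

**Theorem 4.** Let the links be ideal, $G\ge\beta R$, $\varrho\le10^{-8}$ and $1\le\Lambda\le1/\varrho$. There is a FIFO instance in $\mathbb R^2$, with identical clients and satisfying Assumption 1, with the following property. If OSAFL uses full-buffer gradients, $\eta_{\rm lo}\le1/\beta$, and any scores and controller with $\beta\eta_{\rm gl}\eta_{\rm lo}\eta_{\rm ef}^t\sum_u\alpha_u\delta_u^t\le\Lambda$, then

$$\mathcal E_2\ge\frac{\beta R}{256}\sqrt{\varrho/\Lambda}.$$

The controller used in [1] keeps $\eta_{\rm ef}^t\sum_u\alpha_u\delta_u^t$ below $\exp(1)$. The theorem therefore covers it with constant $\Lambda$ whenever $\eta_{\rm gl}\eta_{\rm lo}=O(1/\beta)$.

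## V. Comparisons and Discussions

### A. Comparison of Floors

For ideal links and small $\varrho$, the worst-case floors are as follows.

| Protocol | $\mathcal E_2^2/(\beta R)^2$ |
|---|---|
| OSAFL with any scores and bounded $\Lambda$ | $\Omega(\varrho)$ |
| Best anchored protocol | $\Theta(\varrho^{6/5})$ |
| Frozen buffers and a second, uncharged query point | $O(\varrho^{4/3})$ |

The last row follows from the long-step idea of [8]. On a fixed objective, Nesterov's method followed by OGM-G [10] reaches gradient norm $O(\beta R/k^2)$ in $k$ calls. Run it on frozen copies of the buffers, and deploy its output during the next $k$ rounds. The gradient norm is then $O(\beta R/k^2+kG/W)$, and $k=\lceil\varrho^{-1/3}\rceil$ gives the entry. Some restriction on the clients is therefore necessary in Theorem 1.

### B. Impact of Storage and Link Quality

At a fixed arrival rate, storage is proportional to $W$. A root-mean-square gradient norm of $\varepsilon$ requires $W=\Omega(\varepsilon^{-2})$ in the setting of Theorem 4 with bounded $\Lambda$. The best anchored protocol needs $W=\Theta(\varepsilon^{-5/3})$.

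Finer quantization lowers $q$, but its larger payload also lowers $v$, as the simulations in [1] show. By Remark 1, this trade-off affects the order of the worst-case floor only through $(1+q)/v$.

### C. Scope

The constants are not optimized, and we make no numerical claim for the experiments in [1], where $W$ is about ten. The upper bounds use full-buffer gradients, known problem constants, and one extra model-sized vector per client.

In Theorem 1, one client holds half of the data. The factor $1+q$ relies on an erasure quantizer and on the absence of private client state. The dependence on $q$ and $v$ may be milder for a specific quantizer or for many equally weighted clients. Local steps along a server-supplied direction, as in SCAFFOLD, are not anchored.

## VI. Conclusions

For convex losses, the linear drift floor of score-aided FL can be improved to the power $6/5$, and no anchored protocol can improve it further in the worst case. Server momentum achieves the gain, while scores with bounded step sizes cannot. The optimal floors in low dimension and for moments $p<2$ remain open.

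## References

[1] F. Pervej, M. Choi, and A. F. Molisch, "Online-score-aided federated learning for resource-constrained wireless clients with continual data arrival," arXiv:2408.05886.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] O. Marfoq, G. Neglia, L. Kameni, and R. Vidal, "Federated learning for data streams," *AISTATS*, 2023.

[4] Z. Zhao and B. Liang, "Adaptive data admission and retention for streaming federated learning," arXiv:2607.23987.

[5] Y. Dorn et al., "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543.

[6] E. Hazan, K. Singh, and C. Zhang, "Efficient regret minimization in non-convex games," *ICML*, 2017.

[7] Z. Guan, Y. Zhou, and Y. Liang, "On the hardness of online nonconvex optimization with single oracle feedback," *ICLR*, 2024.

[8] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

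[9] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425.

[10] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, 2021.

[11] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, 2022.

[12] J. Diakonikolas and P. Wang, "Potential function-based framework for minimizing gradients in convex and min-max optimization," *SIAM J. Optim.*, 2022.

[13] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, "Lower bounds for anytime acceleration of gradient descent," arXiv:2607.02053.

[14] P. Vernimmen and F. Glineur, "Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization," arXiv:2609.05710.

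[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[16] J. Ma and D. Yarats, "Quasi-hyperbolic momentum and Adam for deep learning," *ICLR*, 2019.

[17] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[18] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

---

# Supplementary Materials

## Appendix A. Normalization and Notations

Replacing $\ell(w;z)$ by $\ell(Rw;z)/(\beta R^2)$ divides all gradients by $\beta R$. We may therefore take $\beta=R=1$. Put $\Delta=G/W$. Assumption 1 gives

$$\|\nabla f_u^{t+1}(w)-\nabla f_u^t(w)\|\le2\Delta\qquad\text{for all }u,t,w.\tag{2}$$

The Bregman divergence is $B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

## Appendix B. Proof of Theorem 1

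Let $p<\infty$ until the last step.

### A. Key Parameters

Take $v_u^t=v$. Let $Q(d)=(1+q)d$ with probability $1/(1+q)$, and $Q(d)=0$ otherwise. This satisfies Assumption 3.

Call a round *heard* if client 1 participates and its message is not erased. This has probability $\pi=v/(1+q)$, independently of the data and of the run up to the choice of $w^t$. Note that $\Delta=\pi\varrho$. Set

$$K_0=10^{-3}\varrho^{-\frac p{2p+1}},\quad k=\lceil K_0/\pi\rceil,\quad K=\pi k,\quad\epsilon=\frac{k\Delta}2=\frac{K\varrho}2,\quad s=\frac1{2560K}.$$

Since $\varrho\le10^{-8}$ and $p\ge2$, we have $1\le K_0\le K\le2K_0$. Hence

$$K^{2+1/p}\varrho\le4\cdot10^{-6},\qquad 8\epsilon/s\le0.041K^{-1/p},\qquad2k\le W.\tag{3}$$

### B. The Streams

For a closed convex set $\mathcal S$, let $H_{\mathcal S}(w)=\psi(\operatorname{dist}(w,\mathcal S))$, where $\psi(0)=0$ and $\psi'(x)=\min\{x,G/2\}$. This is the Moreau envelope of $\frac G2\operatorname{dist}(\cdot,\mathcal S)$, so it is convex and 1-smooth. Its gradient has norm $\min\{\operatorname{dist}(w,\mathcal S),G/2\}$ and points from the projection of $w$ toward $w$.

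In round $t$, every buffer holds the arrivals of rounds $t-W+1,\dots,t$. Client 1 receives $U-1$ identical samples per round. Each other client receives one sample per round from a common stream. Thus $f^t=\frac12(f_1^t+f_2^t)$.

Divide time into *epochs* of $W$ rounds. Divide the coordinates into *banks* 0 and 1, each of size at least $2^{18}WG^2$.

*Client 1 holds walls.* Its arrivals have loss $H_{\{w:\,w\le\vartheta\}}$, where the inequality is coordinatewise. The thresholds are $\vartheta_i=(1+X_i)/64$, with independent standard exponential $X_i$. One draw of $\vartheta$ fills the initial buffer. At the start of epoch $j$, the thresholds in bank $j\bmod2$ are redrawn for future arrivals.

The other bank is *active* in epoch $j$. The buffer contains at most two kinds of samples, and they agree on the active bank.

*The other clients hold tilts.* Their arrivals have loss $H_{\mathbb B}(w)-\langle b,w\rangle$, where $\mathbb B$ is the ball of radius $1/2$ about the origin. Each epoch contains

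$$J=\lfloor W/2k\rfloor\ge W/(4k)$$

consecutive *episodes* of $2k$ rounds. Each episode independently draws a uniform *target* $i$ from the active bank. It uses $b=\frac G2\mathbf 1_i$ for $k$ rounds and then $b=-\frac G2\mathbf 1_i$ for $k$ rounds, where $\mathbf 1_i$ is the $i$-th basis vector. All remaining samples, including the initial ones, have $b=0$.

All these losses are convex, 1-smooth and $G$-Lipschitz.

Let $\bar b^t$ be the buffer average of $b$. The tilts in an epoch sum to zero. So $W\bar b^t$ is a partial sum of the current epoch minus a partial sum of the previous epoch. These two sums lie in different banks, and each has norm at most $kG/2$.

Consequently $\|\bar b^t\|\le2\epsilon$. Moreover, in the $l$-th round of an episode with target $i$, we have $\bar b_i^t=\min\{l,2k-l\}\Delta/2$. Fix $k$ rounds of each episode with $k/2\le l\le3k/2$ and call them *middle rounds*. In these rounds $\bar b_i^t\ge\epsilon/2$.

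**Lemma 1.** Every $f^t$ has a minimizer of norm at most 1. Furthermore, $g=\nabla f^t(w)$ satisfies the following.

- (a) If $\|w\|\ge G$, then $\|g\|\ge G/8$.
- (b) If $w_i\ge\vartheta_i+s$ for an active coordinate $i$, then $\|g\|\ge s/8$.
- (c) If $t$ is a middle round with target $i$ and $w_i\le\min\{\vartheta_i,1/32\}$, then $\|g\|\ge\epsilon/8$.

*Proof.* Write $\nabla H_{\mathbb B}(w)=\chi w$, where $\chi\ge0$ and $\chi=0$ on $\mathbb B$. Then

$$2g=\nabla f_1^t(w)+\chi w-\bar b^t.$$

The vector $\nabla f_1^t(w)$ is nonnegative and is supported on coordinates where $w$ is positive. Its inner product with $\chi w$ is therefore nonnegative, and

$$\max\{\|\nabla f_1^t(w)\|,\ \chi\|w\|\}\le2\|g\|+2\epsilon.\tag{4}$$

Since $2\epsilon<1/2\le G/2$, the function $f^t$ is coercive. At a minimizer, (4) gives $\|w\|\le1/2+2\epsilon\le1$.

For (a), use $\chi\|w\|=G/2$ and $\epsilon\le G/8$ in (4).

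For (b), each sample of client 1 has a nonnegative gradient of norm at least $s$, and one kind of sample fills at least half of the buffer. So $\|\nabla f_1^t(w)\|\ge s/2$. Now use (4) and $\epsilon\le s/8$.

For (c), we may assume $\|g\|\le\epsilon$. Then (4) gives $\chi\le8\epsilon$. The $i$-th entry of $\nabla f_1^t(w)$ is zero, so $2g_i\le8\epsilon/32-\epsilon/2=-\epsilon/4$. ∎

### C. What the Server Can Learn

Fix an epoch $j\ge1$ with active bank $\mathcal I$. From now on, $(\vartheta_i)_{i\in\mathcal I}$ denotes the thresholds drawn at the start of epoch $j-1$. A coordinate $i\in\mathcal I$ becomes *exposed* in a heard round $t$ if either

- $t$ is in epoch $j-1$ and $w_i^t>1/64$, or
- $t$ is in epoch $j$ and $w_i^t>\vartheta_i$.

Let $\mathcal G_t$ be generated by the protocol's random seeds, the whole tilt stream, all other threshold draws, the participation and erasure variables before round $t$, and the identities, exposure times and thresholds of the coordinates exposed before round $t$.

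**Lemma 2.** For $t$ in epochs $j-1$ and $j$, the model $w^t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the unexposed thresholds are independent shifted exponentials of rate 64.

*Proof.* We use induction on $t$, and show also that $\mathcal G_t$ determines all earlier messages. At the start of epoch $j-1$, these thresholds have not been used, so the claims hold. An unheard round passes nothing about them to the CS, and client 1 retains none of its evaluations.

Consider a heard round $t$ and a coordinate $i\in\mathcal I$ that remains unexposed after it. Then $w_i^t$ does not exceed the $i$-th threshold of any buffered sample. By anchoring and induction over the client's evaluations, every evaluation point has $i$-th entry $w_i^t$, and every gradient has $i$-th entry zero.

A wall loss and its gradient depend only on $(w-\vartheta)_+$. Hence the evaluations do not depend on the unexposed thresholds, and $\mathcal G_{t+1}$ determines the message.

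The passage from $\mathcal G_t$ to $\mathcal G_{t+1}$ treats each threshold separately. The threshold is revealed, left untouched, or conditioned on $\vartheta_i\ge w_i^t$. Memorylessness completes the induction. ∎

### D. Completion of the Proof

Write $g^t=\nabla f^t(w^t)$, and let expectations include the random streams. Suppose, for a contradiction, that

$$\frac1{2W}\sum_{t\text{ in epochs }j-1,\,j}\mathbb E\|g^t\|^p\le(\epsilon/200)^p.\tag{5}$$

By Jensen's inequality, (5) also holds with $p$ replaced by 1 or 2.

*Step 1: targets are rarely exposed in advance.* By Lemma 1(a), Markov's inequality and (3), the expected number of heard rounds in the two epochs with $\|w^t\|\ge G$ is at most

$$2\pi W(8\epsilon/G)^2=32K^2\varrho/G\le0.05.$$

Every other round exposes at most $(64G)^2$ coordinates, so together those rounds expose at most $2^{13}WG^2\le|\mathcal I|/32$. The target of an episode is uniform on $\mathcal I$ and independent of the earlier exposures. It is therefore exposed before its episode with probability at most $0.1$.

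*Step 2: targets are rarely exposed during their episodes.* Consider an episode of epoch $j$ with target $i$. Let $\mathcal C_t$ be the event that $i$ is unexposed before round $t$ and $w_i^t>\vartheta_i$. The probability that $i$ first becomes exposed during the episode is

$$P=\pi\sum_{t\text{ in the episode}}\Pr(\mathcal C_t).$$

By Lemma 2, the event $\mathcal C_t$ with an overshoot below $s$ has probability at most $64s$. Lemma 1(b) then gives

$$\Pr(\mathcal C_t)\le64s+\Pr(\|g^t\|\ge s/8).$$

Let $\bar P$ be the average of $P$ over the $J$ episodes. By (5), Markov's inequality and (3),

$$\bar P\le128Ks+\frac{2\pi W}J\Big(\frac{8\epsilon}s\Big)^p\le0.05+8K\Big(\frac{8\epsilon}s\Big)^p\le0.1.$$

*Step 3: the tilt is often left uncorrected.* We have $\Pr(\vartheta_i\le1/32)=1-\exp(-1)>0.63$. If $w_i^t>\vartheta_i$, then $i$ was exposed before the episode, or it is exposed during the episode, or $\mathcal C_t$ occurs. So in a middle round, the hypothesis of Lemma 1(c) holds with probability at least

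$$0.53-P-\Pr(\mathcal C_t).$$

Within one episode, $\sum_t\Pr(\mathcal C_t)=P/\pi\le kP$. The expected number of rounds of epoch $j$ to which Lemma 1(c) applies is therefore at least $Jk(0.53-2\bar P)\ge0.0825W$. It follows that

$$\sum_{t\text{ in epoch }j}\mathbb E\|g^t\|\ge0.0825\,W\epsilon/8>W\epsilon/100.$$

This contradicts (5) with exponent 1.

*Step 4: fixing a stream.* Thus (5) fails for every $j\ge1$. Since $\|g^t\|\le G$, the reverse Fatou lemma gives one realization of the streams for which

$$\mathcal E_p\ge\epsilon/200\ge2.5\cdot10^{-6}\varrho^{\frac{p+1}{2p+1}}.$$

For $\mathcal E_\infty$, apply this with $p=\ln(1/\varrho)$. Then $\mathcal E_\infty\ge\mathcal E_p$ and $\varrho^{(p+1)/(2p+1)}\ge\exp(-1/4)\sqrt\varrho$. ∎

## Appendix C. Proof of Theorem 2

### A. Key Equations

Let $F$ be $\mu$-strongly convex and 2-smooth. Put

$$\lambda=a/\gamma,\qquad\nu=4\lambda+2a,\qquad\omega=\eta^2a^3\mu/4,\qquad\theta=\omega/a.$$

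Then $a^2\le\lambda\le\nu\le Ca^2$, $\ 4\omega\le\eta^2$, $\ \theta\le1$ and $\theta/\mu\le a^2$.

The Moreau envelope $M(c)=\min_z\{F(z)+\|z-c\|^2/(2\nu)\}$ is convex and $1/\nu$-smooth. For a state $(x,m)$, set $c=x+2\lambda m$ and define

$$\Psi_F(x,m)=\underbrace{F(x)+\lambda\|m\|^2-M(c)}_{V}+\theta\big(M(c)-\min F\big).$$

Let $z$ be the minimizer in the definition of $M(c)$, and write

$$y=x-am,\quad g=\nabla F(y),\quad r=\nabla M(c)=\nabla F(z)=\frac{c-z}\nu,\quad A=g-r,\quad d=m-r.$$

The choice of $\nu$ gives

$$x-z=\nu r-2\lambda m,\qquad y-z=\tfrac\nu2(2r-m).\tag{6}$$

Monotonicity of $\nabla F$ therefore yields

$$\Pi:=\langle A,2r-m\rangle=\tfrac2\nu\langle g-r,y-z\rangle\ge0.$$

Define the dissipation

$$\Gamma_F(x,m)=B_F(x,y)+a\Pi+a\|d\|^2+\tfrac\eta2\|A\|^2+\tfrac\omega2\|r\|^2.$$

### B. Key Lemmas

**Lemma 3 (Size).** $\lambda\|r\|^2\le\Psi_F\le C\,\Gamma_F/(a\mu)$.

*Proof.* From $M(c)=F(z)+\frac\nu2\|r\|^2$ and (6),

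$$V=B_F(x,z)+(\lambda+a)\|r\|^2+\lambda\|d\|^2.$$

Since $M(c)\ge\min F$, the first inequality follows. For the second, note that

$$B_F(x,z)=B_F(x,y)+B_F(y,z)+a\langle A,m\rangle\le B_F(x,y)+\tfrac\nu2\Pi+a\|A\|(\|r\|+\|d\|).$$

Strong convexity gives $M(c)-\min F\le(\frac1{2\mu}+\frac\nu2)\|r\|^2$. Hence

$$\Psi_F\le Ca^2\big(B_F(x,y)+\Pi+\|A\|^2+\|d\|^2+\|r\|^2\big)\le Ca^2\Gamma_F/\omega.$$

Finally, $a^2/\omega=4/(\eta^2a\mu)$. ∎

**Lemma 4 (One update).** For any vector $\xi$, let $e=g-m+\xi$, $x'=y-\eta e$ and $m'=m+\gamma e$. Then

$$\Psi_F(x',m')\le\Psi_F(x,m)-\Gamma_F(x,m)+\langle\xi,2ad-\eta A\rangle+\tfrac\eta4\|\xi\|^2.$$

*Proof.* The new center satisfies $c'-c=-am+(2a-\eta)e$. Smoothness of $F$, the identity $a\gamma=\eta^2$, and convexity of $M$ give, respectively,

$$\begin{aligned}
F(x')-F(x)&\le-B_F(x,y)-a\langle g,m\rangle-\eta\langle g,e\rangle+\eta^2\|e\|^2,\\
\lambda\|m'\|^2-\lambda\|m\|^2&=2a\langle m,e\rangle+\eta^2\|e\|^2,\\
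M(c)-M(c')&\le a\langle r,m\rangle-(2a-\eta)\langle r,e\rangle.
\end{aligned}$$

Add these, and substitute $e=A-d+\xi$ and $m-2d=2r-m$:

$$V'-V\le-B_F(x,y)-a\Pi-2a\|d\|^2-\eta\|A\|^2+\eta\langle A,d\rangle+\langle\xi,2ad-\eta A\rangle+2\eta^2\|e\|^2.\tag{7}$$

Next write $c'-c=-a(r+o)$, where $o=d-(2-\eta/a)e$. Since $M$ is $1/\nu$-smooth and $\nu\ge a$,

$$M(c')-M(c)\le-a\langle r,r+o\rangle+\tfrac a2\|r+o\|^2=\tfrac a2\big(\|o\|^2-\|r\|^2\big).$$

Therefore

$$\theta\big(M(c')-M(c)\big)\le-\tfrac\omega2\|r\|^2+\omega\|d\|^2+4\omega\|e\|^2.\tag{8}$$

Add (7) and (8). Because $\eta=1/36$, the terms in $\|e\|^2$ total at most

$$3\eta^2\|e\|^2\le\tfrac\eta4\big(\|A\|^2+\|d\|^2+\|\xi\|^2\big).$$

The claim now follows from $\eta\langle A,d\rangle\le\frac\eta4\|A\|^2+\eta\|d\|^2$ and $\frac54\eta+\omega\le a$. ∎

**Lemma 5 (Change of objective).** Let $\tilde F$ also be $\mu$-strongly convex and 2-smooth, and let $\phi=F-\tilde F$ be $\delta$-Lipschitz. At every state,

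$$\Psi_F\le\Psi_{\tilde F}+\tfrac14\Gamma_F+Ca\delta^2/\mu.$$

*Proof.* Let $\tilde M$ and $\tilde z$ correspond to $\tilde F$, and let $z^*$ minimize $F$. Comparing the minimization problems gives

$$\phi(z)\le M(c)-\tilde M(c)\le\phi(\tilde z),\qquad\min F-\min\tilde F\ge\phi(z^*).$$

Hence

$$\Psi_F-\Psi_{\tilde F}\le\delta\|x-z\|+\theta\delta\|\tilde z-z^*\|.$$

The problems defining $z$ and $\tilde z$ are $1/\nu$-strongly convex, and their gradients differ by at most $\delta$. So $\|\tilde z-z\|\le\nu\delta$. Also $\|z-z^*\|\le\|r\|/\mu$. By (6) and Young's inequality,

$$\Psi_F-\Psi_{\tilde F}\le Ca^2\delta(\|r\|+\|d\|+\delta)\le\tfrac\omega8\|r\|^2+\tfrac a4\|d\|^2+Ca^4\delta^2/\omega.$$

Since $a^4/\omega=4a/(\eta^2\mu)$, this proves the claim. ∎

### C. Completion of the Proof

Let phase $i$ start in round $t_i$ and last $\tau_i$ rounds. Put

$$F_i=f^{t_i}+\tfrac\mu2\|\cdot\|^2,\qquad\Delta_i=2\Delta\tau_i,\qquad\Delta_{-1}=0.$$

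Let $\Psi_i,\Gamma_i,g_i,r_i,A_i,d_i$ refer to $F_i$ at the state $(x_i,m_i)$. Let $\Psi_{i+1}^-=\Psi_{F_i}(x_{i+1},m_{i+1})$ and $\Psi_0^-=\Psi_0$. We have $\Psi_0\le F_0(0)-\min F_0\le1/2$.

In Steps 1 and 2 we condition on the entire participation pattern. This fixes all $t_i$ and leaves the quantizer's law unchanged.

*Step 1: descent.* After phase $i$, the vector $h_u$ equals the mean of $n$ exact gradients at $y_i$, plus the mean $\zeta_{u,i}$ of $n$ quantization errors. By (2),

$$e_i=g_i-m_i+\bar\xi_i+\zeta_i,\qquad\|\bar\xi_i\|\le\Delta_i,\qquad\zeta_i=\sum_u\alpha_u\zeta_{u,i}.$$

The vector $\zeta_i$ has mean zero given the earlier phases. By Jensen's inequality,

$$\mathbb E\|\zeta_i\|^2\le Z_i:=\sum_u\alpha_u\mathbb E\|\zeta_{u,i}\|^2.$$

Young's inequality gives $\langle\bar\xi_i,2ad_i-\eta A_i\rangle\le\Gamma_i/4+Ca\Delta_i^2$. Lemmas 4 and 5 therefore yield

$$\mathbb E\Psi_{i+1}^-\le\mathbb E\Psi_i^--\tfrac12\mathbb E\Gamma_i+Z_i+C\frac a\mu\big(\Delta_{i-1}^2+\Delta_i^2\big).\tag{9}$$

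*Step 2: quantization error.* As in [18], we charge the variance to a Bregman term. For $i\ge1$, each vector quantized by client $u$ in phase $i$ equals

$$\big[\nabla f_u^{t_i}(y_i)-\nabla f_u^{t_i}(x_i)\big]+\big[\nabla f_u^{t_i}(x_i)-\nabla f_u^{t_i}(y_{i-1})\big]-\zeta_{u,i-1}$$

plus a drift term of norm at most $\Delta_{i-1}+\Delta_i$.

By convexity and smoothness, the first bracket has squared norm at most $2B_{f_u^{t_i}}(x_i,y_i)$. The $\alpha_u$-weighted sum of these bounds is at most $2\Gamma_i$. The second bracket has squared norm at most

$$\eta^2\|e_{i-1}\|^2\le\Gamma_{i-1}+\Delta_{i-1}^2+\|\zeta_{i-1}\|^2,$$

where we used $e=A-d+\bar\xi+\zeta$ and $4\eta^2\le\eta/2$. The $n$ quantization errors of a client are uncorrelated, so

$$Z_i\le\frac{4q}n\Big(2\mathbb E\Gamma_i+\mathbb E\Gamma_{i-1}+2Z_{i-1}+3\Delta_{i-1}^2+2\Delta_i^2\Big).$$

Now $4q/n\le1/16$ and $Z_0\le G^2$. Summing over the first $I$ phases and rearranging gives

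$$\sum_{i<I}Z_i\le\tfrac87G^2+\tfrac3{14}\sum_{i<I}\mathbb E\Gamma_i+\tfrac5{14}\sum_{i<I}\Delta_i^2.$$

Insert this into the sum of (9), and use $\Psi_I^-\ge0$:

$$\sum_{i<I}\mathbb E\Gamma_i\le C(1+G^2)+C\frac a\mu\sum_{i<I}\Delta_i^2.\tag{10}$$

*Step 3: random participation.* We now remove the conditioning. In a block of $\tau$ rounds, each client's expected number of participations is at least $8(n+\ln2U)$. By the Chernoff and union bounds, all clients participate at least $n$ times in the block with probability at least $1/2$.

Given the past, $\tau_i/\tau$ is thus dominated by a geometric variable of parameter $1/2$. Hence

$$\mathbb E[\tau_i^l\mid\text{past}]\le C\tau^l\quad(l=1,2,3),\qquad\text{and also}\quad\Delta\tau\le C\bar\varrho.\tag{11}$$

*Step 4: returning to $f^t$.* Weight decay does not increase the norm of the minimizer, so the minimizer of $F_i$ has norm at most 1. Strong convexity then gives $\|y_i\|\le1+\|g_i\|/\mu$, and so

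$$\|\nabla f^{t_i}(y_i)\|\le2\|g_i\|+\mu.\tag{12}$$

The drift within the phase adds at most $\Delta_i$. Here $a^3\mu=1$, so $\omega$ is an absolute constant and $\|g_i\|^2\le2\|A_i\|^2+2\|r_i\|^2\le C\Gamma_i$.

The first $I=\lceil T/\tau\rceil\le2T/\tau$ phases cover the first $T$ rounds, and $g_i$ is determined before phase $i$ begins. Combining (10)–(12),

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f^t(w^t)\|^2\le\frac{C\tau}T\sum_{i<I}\big(\mathbb E\Gamma_i+\mu^2+\bar\varrho^2\big)\le C(1+G^2)\frac\tau T+C\Big(\frac a\mu\bar\varrho^2+\mu^2\Big).$$

Both terms in the last parenthesis equal $\bar\varrho^{6/5}$. ∎

## Appendix D. Proof of Theorem 3

Each phase now lasts one round, and the gradient error $\xi$ is zero. The parameters satisfy $\Delta=\varrho=a\mu^2$ and $a^3\mu=\varrho^{(p-2)/(2p+1)}\le1$. In the notation of Appendix C, Lemmas 4 and 5 give

$$\Psi_{i+1}^-\le\Psi_i-\Gamma_i,\qquad\Psi_i\le\Psi_i^-+\tfrac14\Gamma_i+C(a\mu)^3.\tag{13}$$

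Consequently

$$\Psi_{i+1}^-+\tfrac34\Gamma_i\le\Psi_i^-+C(a\mu)^3.\tag{14}$$

Summing (14) shows that the long-run average of $\|A_i\|^2$ is at most $C(a\mu)^3$.

Lemma 3 and (13) also give $\Gamma_i\ge a\mu\Psi_{i+1}^-/C$. Inserting this into (14) yields $\limsup_i\Psi_i^-\le C(a\mu)^2$. Since $a\mu\le1$, (14) and (13) give the same bound for $\Gamma_i$ and $\Psi_i$. By the definition of $\Gamma_i$ and Lemma 3, for all large $i$,

$$\|A_i\|\le Ca\mu,\qquad\|r_i\|\le C\mu.$$

For finite $p$, the long-run average of $\|A_i\|^p$ is therefore at most

$$C^p(a\mu)^{p-2}(a\mu)^3=C^p(a\mu)^{p+1}=C^p\mu^p.$$

For $p=\infty$, we have $a=1$, so $\|A_i\|\le C\mu$ for all large $i$. In both cases, (12) and $g_i=A_i+r_i$ give $\mathcal E_p\le C\mu$. ∎

## Appendix E. Proof of Theorem 4

Give every client the tilt stream of Appendix B, with three changes:

- Each bank has one coordinate.
- The sign of the tilt alternates from one episode to the next.
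- The half-length of an episode is $k=\lceil(\Lambda\varrho)^{-1/2}\rceil\le2(\Lambda\varrho)^{-1/2}$.

Then $\epsilon=k\varrho/2\le10^{-4}$ and $4k\le W$. The gradient is $\chi w-\bar b^t$ with $\|\bar b^t\|\le2\epsilon$, so Assumption 1 holds as in Lemma 1.

Consider a middle round of an episode with sign $\pm$ and target $i$, and suppose that $\pm w_i^t\le1/32$. If $\|g^t\|\le\epsilon$, then $\chi\le6\epsilon$, and hence

$$\pm g_i^t\le6\epsilon/32-\epsilon/2<-\epsilon/8.$$

So $\|g^t\|\ge\epsilon/8$ in either case.

A gradient step of size at most 1 on a convex, 1-smooth function does not increase the gradient norm. Since the clients are identical, $\|d_u^t\|\le\eta_{\rm lo}\|g^t\|$, and therefore

$$\|w^{t+1}-w^t\|\le\Lambda\|g^t\|.$$

Take two consecutive episodes in one epoch. There are two cases.

- In one of them, $\pm w_i^t\le1/32$ holds in every middle round. Then $\sum_t\|g^t\|\ge k\epsilon/8=k^2\varrho/16\ge1/(16\Lambda)$.
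- Otherwise, $w_i^t$ takes a value above $1/32$ and a value below $-1/32$ during the pair. The bound on the step length again gives $\sum_t\|g^t\|\ge1/(16\Lambda)$.

Each epoch contains at least $W/(8k)$ disjoint pairs. By Jensen's inequality,

$$\mathcal E_2\ge\frac1{128k\Lambda}\ge\frac1{256}\sqrt{\varrho/\Lambda}.\qquad∎$$
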